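# What Is Consented Data Worth? A Sharp Threshold for Learning without Inference from Refusals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction from optional personal data when nothing may be inferred from a refusal to share. Leemann, Pawelczyk, Eberle and Kasneci showed that with one optional feature, a decision maker can offer this protection and still gain accuracy. We determine how much of that gain *any* learning rule can guarantee when the feature is one of $r$. As $r$ grows, the best guarantee converges to the value that remains after the blanks are filled in the least informative way. When this value is zero, we find the exact exponent of decay in $r$.

For binary labels there is an all-or-nothing threshold. Consider rules that protect refusals, treat features symmetrically and never fall behind the base model. If a feature strictly satisfies Pearl's instrumental inequality, every such rule must ignore it, even given any number of conditionally independent copies. If it violates the inequality, one explicit rule drives the loss to zero as the number of copies grows. Bonus systems, in which only good news is disclosed, lie on the impossible side. We also give a single rule that attains the optimal guarantee for every feature at once, with sample complexity logarithmic in $r$.

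## 1 Introduction

An insurer lets customers add a fitness score to their application. Those who decline should pay what they would have paid before the option existed. Leemann et al. (2024) formalized this requirement and introduced Protected User Consent (PUC). For one optional feature, they proved that PUC is optimal under their requirement and never worse than the base model. They concluded that privacy and performance need not conflict.

Real forms have many optional fields. PUC is defined for this case, but its performance guarantee covers only one feature. We ask whether any method can serve both of the following interests:

1. *Users* want each question they skip to be treated as if it had never been asked.
2. *Decision makers* want optional questions to do no harm, and informative ones to stay useful when others are added.

The difficulty is that the rule sees how much a customer disclosed, but may not ask out of how much. Three health certificates out of three are good news. Three out of twelve may be bad news. Telling these cases apart requires looking at the nine refusals.

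We measure this obstruction exactly. For a binary label and a feature $X$, the decisive quantity is
$$\iota=\sum_{z\ne\text{blank}}\ \max_y\ \Pr(X=z\mid Y=y).$$
When $\iota<1$, selective disclosure of pure noise could explain the data, and the feature must be ignored. This holds even if the data are in fact missing completely at random. When $\iota>1$, the feature has a positive value that no additional questions can destroy.

**Contribution.**

- **Characterization.** We identify the limiting optimal guarantee for one feature among many, and its exponent of decay, for general bounded losses (Theorems 1 and 2).
- **Impossibility.** We prove the all-or-nothing threshold at $\iota=1$ (Theorems 3 and 4). For bonus systems, impossibility already follows if refusals merely must not be penalized (Corollary 1).
- **Algorithm.** For binary labels, we give one rule that attains the optimal guarantee for every feature, and an extension that combines many features (Theorems 5 and 6).
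- **Analysis.** We prove a finite sample guarantee with logarithmic dependence on $r$ (Theorem 7).

## 2 Related Work

**Optional Personal Data.** The closest work is Leemann et al. (2024), from which we take the setting, PUC and the non-degradation requirement. Joren et al. (2023) build opt-in systems with group-level guarantees, using training data in which the optional attributes are known. Liu and Garg (2021) study fairness in test-optional admissions. We know of no earlier characterization of what all refusal-protecting rules can achieve with many features.

**Strategic Disclosure.** Classical unraveling rests on inference from silence (Milgrom 1981). Krishnaswamy et al. (2021) design classifiers that remove the incentive to withhold. In Gao (2022), a receiver does not know the size of a sender's dataset, so bad senders with much data can imitate good senders with little. A related ambiguity drives our impossibility results, although here the protection requirement creates it.

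**Missing Data and Robust Testing.** Worst-case filling of blanks comes from partial identification (Manski 2003). The condition $\iota\le1$ is an instrumental inequality (Pearl 1995), with the label as the instrument. Our least informative filling for binary labels is Huber's (1965) least favorable pair. These objects are known. What is new is that they are forced by consent protection, even when the distribution is known exactly and does not shift.

**Technical Tools.** We use the thinning invariance of the Sibuya (1979) distribution; see Arratia, Liggett and Williamson (2014). We also use the threshold representation of proper losses (Schervish 1989). Our peer check uses the exchangeability argument of conformal prediction. Zaffran et al. (2024) likewise restrict test and calibration records to commonly observed features.

## 3 Problem Formulation

### 3.1 Formalization and Notation

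Base features $B\in\mathcal B$ and labels $Y\in\mathcal Y$ take finitely many values. A *form* is a finite set $Q\subset\mathbb N$ of optional features. Feature $j$ is observed as $X_j\in\mathcal Z_j\cup\{\bot\}$, where $\mathcal Z_j$ is finite and $\bot$ is a blank.

A *population* $p$ is a law of $(B,X,Y)$. We write $S(x)=\{j:x_j\ne\bot\}$, and $p_S$ for the law of $(B,X_S,Y)$. A population *contains* $p$ if one of these marginals equals $p$ after renaming features.

Predictions lie in a compact metric space $\mathcal D$, and the loss $\ell:\mathcal D\times\mathcal Y\to[0,1]$ is continuous. For each law of $(B,Y)$, fix an optimal base model $f_0(b)$. The *gain* of a prediction $d$ is
$$g(d,b,y)=\ell(f_0(b),y)-\ell(d,y).$$

A *rule* $F$ assigns a predictor $F_p(b,x)$ to each population. Its gain is $G_F(p)=\mathbb E_p\,g(F_p(B,X),B,Y)$. Predictors may be randomized, in which case equalities between them are in distribution.

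A loss is *strict* if every label distribution has a unique optimal prediction. In the *binary setting*, $\mathcal Y=\{0,1\}$, $\mathcal D=[0,1]$, and
$$\ell(f,y)=\int_0^1\ell_\tau(\mathbf 1\{f>\tau\},y)\,\omega(\tau)\,d\tau,\qquad \ell_\tau(d,y)=d(\tau-y)+(1-\tau)y. \tag{1}$$
Here $\omega>0$ is integrable and scaled so that $\ell\le1$. These losses are strict, and the optimal prediction is the probability of $Y=1$. Squared loss is the case $\omega\equiv2$.

### 3.2 Desiderata

**Desideratum 1: Refusal Independence.** A user receives the prediction they would have received had the skipped questions never been asked:
$$F_p(b,x)=F_{p_S}(b,x_S),\qquad S=S(x).$$
For $S=\emptyset$, this prediction is $f_0(b)$.

PUC has this property, since it minimizes $\mathbb E[\ell(d,Y)\mid B=b,X_S=x_S]$. For one feature, the property implies the Availability Inference Restriction of Leemann et al. with equality. It leaves the use of the answered features entirely open.

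**Desideratum 2: Non-Degradation.** $G_F(p)\ge0$ for every population $p$.

**Desideratum 3: Neutrality.** Renaming the optional features does not change predictions. A neutral rule may still favor features on the basis of the data.

We call a rule *admissible* if it satisfies all three desiderata on forms of every size.

## 4 The Value of Consented Data

All proofs are in Appendix A.

### 4.1 One Feature among Many

The gain that can be guaranteed from $p$ on a form with up to $r$ features is
$$W_r(p)=\sup_F\ \inf_{p'\text{ contains }p}G_F(p').$$
Forms are subsets of $\{1,\dots,r\}$, and $F$ ranges over all refusal independent rules on these forms. The rule may be tailored to $p$ and $r$. It need not be neutral or non-degrading.

**Definition 1 (Filling).** A population $q$ is a *filling* of $p$ if there is a joint law of $(B,X,X',Y)$ such that $(B,X,Y)\sim p$, $(B,X',Y)\sim q$, and $X'$ agrees with $X$ on $S(X)$. Blanks may remain. The filling is *strict* if this joint law can give positive probability to every tuple satisfying the agreement condition.

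Define
$$\Gamma(q)=\sum_b\ \sum_{x:S(x)\ne\emptyset}\ \max_{d}\sum_yq(b,x,y)\,g(d,b,y),\qquad V(p)=\min_{q\text{ filling of }p}\Gamma(q).$$
Thus $\Gamma(q)\ge0$ is the best gain when users who answer nothing receive $f_0$. For one feature, $\Gamma(p)$ is the gain of PUC. The minimum exists because $\Gamma$ is continuous and the set of fillings is compact.

**Theorem 1 (Value of Consented Data).** *Let $p$ have full support and $k\ge1$ features. Then*
$$\limsup_{r\to\infty}W_r(p)\le V(p).$$
*If $k=1$, then $W_r(p)\to V(p)$, and some admissible rule gains at least $V(p)$ on every population containing $p$.*

In particular, suppose a neutral, refusal independent rule never loses accuracy when a question is added. Then it gains at most $V(p)$ even on $p$ itself.

To describe the dependence on $r$, let $k=1$ and $0\le c<1$. Let $\mathcal C_c$ consist of the arrays $w(b,z,y)\ge p(b,z,y)$, indexed by $z\ne\bot$, that satisfy
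$$\sum_zp(b,z,y)\left(\frac{w(b,z,y)}{p(b,z,y)}\right)^{1/(1-c)}\le p(b,y)\qquad\text{for all }b,y. \tag{2}$$
Since $\Gamma$ involves only answered cells, we can set $V_c=\min_{w\in\mathcal C_c}\Gamma(w)$. Note that $V_0=V(p)$.

**Theorem 2 (Exact Exponent).** *Let $p$ have one feature and full support. For all $r\ge1$ and $0<c<1$,*
$$r^{-c}V_c\le W_r(p)\le V_c+2r^{-c}.$$
*The lower bound is achieved by a neutral, non-degrading rule on forms with up to $r$ features. If $\Gamma(p)>0$, then*
$$W_r(p)=r^{-c^*+o(1)},\qquad c^*=\inf\{c:V_c>0\}<1.$$

### 4.2 The All-or-Nothing Threshold

A decision maker might hope to gain on some forms and break even on the rest. The next result shows when even this is impossible.

**Theorem 3 (Forced Disregard).** *Suppose $p$ has a strict filling $q$ with $\Gamma(q)=0$.*

1. *There is $\kappa>0$, depending only on $p$, with the following property. If a neutral, refusal independent rule gains $\gamma>0$ on $p$, then its gain is at most $-\kappa\gamma$ on some population containing $p$.*
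2. *If the loss is strict, every admissible rule satisfies $F_p(b,x)=f_0(b)$ for all $b,x$.*

For a one-feature population, put
$$\iota(b)=\sum_{z\ne\bot}\max_yp(z\mid b,y).$$
Let $p^{\otimes k}$ consist of $k$ copies of this feature that are independent given $(B,Y)$.

**Theorem 4 (All or Nothing).** *In the binary setting, there is one admissible rule $F^\star$ such that, for every one-feature population $p$ with full support:*

1. *If $\iota(b)<1$ for all $b$, every admissible rule returns the base model on $p^{\otimes k}$, for every $k$.*
2. *If $\iota(b)>1$ for all $b$, the expected loss of $F^\star$ on $p^{\otimes k}$ tends to zero as $k\to\infty$.*

*Part 1 also holds for conditionally independent features with different laws, each satisfying its hypotheses.*

Suppose users answer completely at random with probability $\rho$. If the two label-conditional answer laws have total variation distance $\Delta$, then $\iota=\rho(1+\Delta)$. The transition therefore occurs at participation rate $1/(1+\Delta)$.

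### 4.3 Strategic Sharing and Bonus Systems

Let higher predictions be more favorable to users. In the strategic model of Leemann et al., users disclose a value only if its PUC prediction is at least as favorable as the base prediction. Equivalently,
$$p(z\mid b,1)\ge p(z\mid b,0)\qquad\text{for all }b\text{ and }z\ne\bot. \tag{3}$$

Here refusal independence can be weakened to a ban on penalties. Call a rule *penalty-free* if users who answer nothing receive $f_0$, and $F_p(b,x)$ is always stochastically at least $F_{p_S}(b,x_S)$, where $S=S(x)$.

**Corollary 1 (No Bonus).** *In the binary setting, let $p$ have one feature, have full support and satisfy (3). Every neutral, non-degrading, penalty-free rule returns the base model on $p$.*

## 5 Implementing the Optimal Guarantee

This section uses the binary setting.

### 5.1 Pessimistic PUC and the Peer Check

For a set $T$ of features, let $\pi_T(b,z)=\Pr(Y=1\mid B=b,X_T=z)$ be the PUC prediction. Undefined conditional probabilities are set to zero. The idea is to score $T$ as though everyone who skips part of it were misclassified.

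**Pessimistic PUC.** Given a user $(b,x)$:

1. For each $T\subseteq S(x)$ and threshold $\tau$, compute
$$e_{b,\tau}(T)=\mathbb E[\ell_\tau(D,Y)\mathbf 1\{B=b\}].$$
Here $D=\mathbf 1\{\pi_T(B,X_T)>\tau\}$ if $T\subseteq S(X)$, and $D=1-Y$ otherwise.
2. Among the sets $T\subseteq S(x)$ that minimize $e_{b,\tau}$, let $\varphi(\tau)$ be the fraction with $\pi_T(b,x_T)>\tau$.
3. Output the $f\in[0,1]$ satisfying $\int_0^f\omega=\int_0^1\varphi\,\omega$.

This score discourages large sets, because few users answer all of their features. To combine many features, we add a second stage with a parameter $\theta\in(0,1)$. Write $p_j=p_{\{j\}}$.

**Peer check.** Let $S=S(x)$ and $\nu=\max_{j\in S}V(p_j)$, with $\nu=0$ if $S$ is empty. If $\nu=0$, use Pessimistic PUC. Otherwise:

1. Let $t$ be the least integer with $2^{-t}\le\nu$. Draw $n_t=\lceil2^{t+1}/\theta\rceil$ independent labeled records, the *peers*, from $p_S$.
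2. Let $T\subseteq S$ be the features answered by every peer. Let $h_T(b,z)$ be the label $y$ maximizing $\Pr(X_T=z\mid B=b,Y=y,T\subseteq S(X))$, with ties resolved as $0$.
3. If $h_T$ classifies every peer correctly, output $h_T(b,x_T)$. Otherwise use Pessimistic PUC.

### 5.2 Theoretical Analysis

**Theorem 5 (Simultaneous Optimality).** *Pessimistic PUC is admissible. On every population with form $Q$, its expected loss is at most*
$$\sum_b\int_0^1\min_{T\subseteq Q}e_{b,\tau}(T)\,\omega(\tau)\,d\tau, \tag{4}$$
*and its gain is at least $\max_jV(p_j)$. For one feature with full support, it equals PUC clipped to an interval $[\alpha_b,\beta_b]$ containing $f_0(b)$.*

By Theorem 1, no refusal independent rule can improve the guarantee $V(p_j)$ for even one feature with full support.

**Theorem 6 (Combining Features).** *For every $\theta\in(0,1)$, the rule with the peer check is admissible and gains at least $(1-\theta)\max_jV(p_j)$. It can serve as $F^\star$ in Theorem 4.*

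**Theorem 7 (Finite Samples).** *Let $p$ have $r$ features, each with at most $A$ values. Run Pessimistic PUC on the empirical distribution of $n$ independent records, allowing only $|T|\le1$. Its expected gain on a new user is at least*
$$\max_jV(p_j)-\|\omega\|_1\sqrt{\frac{|\mathcal B|\,(\log(r+1)+A\log2)}{2n}}.$$

## 6 Worked Examples

We use squared loss. The first two examples have a uniform label and no base features.

**A noisy test.** A test matches the label with probability $a\in(1/2,1)$ and is shared completely at random with probability $\rho<1$. PUC gains $\rho(a-1/2)^2$, while $\iota=2a\rho$ and $V=(a\rho-1/2)_+^2$. For $a=0.8$ and $\rho=0.75$, the PUC gain is $0.0675$, of which $0.01$ can be guaranteed. For $\rho<0.625$, admissible rules must ignore the test.

**A certificate.** Half of the positive users and a quarter of the negative users show a certificate. The smallest array with $\Gamma(w)=0$ raises both rates to $1/2$. Condition (2) becomes $\frac14\,2^{1/(1-c)}\le1$, or $c\le1/2$. Hence $W_r=r^{-1/2+o(1)}$.

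**The synthetic data of Leemann et al.** The three optional features in their first synthetic dataset have $\iota\approx0.655$, $0.846$ and $1.023$. An admissible rule must return the base model to every user who skips the third.

## 7 Conclusion and Future Work

A decision maker who draws no inference from refusals can guarantee exactly the part of a feature's value that survives every filling of its blanks. For binary labels, this gives a threshold that separates ignoring the data from asymptotically perfect prediction.

The results have three limits.

- For a general population with several features, we do not determine the limit of $W_r(p)$. Theorem 1 gives an upper bound, and (4) gives a lower bound for binary labels.
- Theorem 3 needs neutrality: applying PUC to one feature named in advance is non-degrading. Theorems 1 and 2 do not need it.
- The constant $\kappa$ in our proof decreases with the number of features, and Theorem 4 concerns exact non-degradation. Running the peer check for everyone with $n$ peers can cost up to $1/(n+1)$. In return, its loss on $p^{\otimes k}$ vanishes whenever sharers' answer laws differ between the labels for every $b$.

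Finding the best trade-off under such a tolerance is a natural next step.

## A Proofs

### A.1 Repeating Features Simulates a Filling

A *response model* is a finitely supported law of $(B,Y,Z,U)$ with $Z\in\prod_{j=1}^k\mathcal Z_j$ and $U\in[0,1]^k$. It generates two kinds of populations. In both, all features are independent given $(B,Y,Z,U)$.

- For $m\in\mathbb N_0^k$, the population $p^{(m)}$ has $m_j$ versions of feature $j$. Each equals $Z_j$ with probability $U_j$ and is blank otherwise.
- For $0<c<1$, the population $q_c$ has one version of each feature $j$. It equals $Z_j$ with probability $U_j^c$ and is blank otherwise.

All these populations have the same base model. If every $m_j\ge1$, then $p^{(m)}$ contains $p^{(\mathbf 1)}$.

Let $M_1,\dots,M_k$ be independent Sibuya variables, defined by $\mathbb E s^{M_j}=1-(1-s)^c$. Then $M_j\ge1$ and $\Pr(M_j=1)=c$. The tail probabilities have generating function $(1-s)^{c-1}$, so
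$$\Pr(M_j>n)=\prod_{i=1}^n(1-c/i)\le(n+1)^{-c}. \tag{5}$$

**Lemma 1.** *For every neutral, refusal independent $F$, there is a randomized predictor $\bar f$ whose gain under $q_c$ equals $\mathbb E_MG_F(p^{(M)})$. It returns $f_0$ on the all-blank pattern. At every $(b,x)$, it is a mixture giving weight $c^k$ to $F_{p^{(\mathbf 1)}}(b,x)$. In particular,*
$$\mathbb E_MG_F(p^{(M)})\le\Gamma(q_c). \tag{6}$$

*Proof.* Draw $M$ and then a user from $p^{(M)}$. Let $N_j$ count the versions of feature $j$ that the user answers. The marginal on the answered features is $p^{(N)}$, up to renaming. By the two assumptions on $F$, the law of the prediction depends only on $B$, $N$ and $(Z_j)_{j:N_j>0}$. Denote this prediction by $\Phi(B,N,(Z_j)_{j:N_j>0})$.

Given $(B,Y,Z,U)$, the counts are independent, with generating functions
$$\mathbb E(1-U_j+U_js)^{M_j}=1-U_j^c(1-s)^c=(1-U_j^c)+U_j^c\bigl(1-(1-s)^c\bigr).$$
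We may therefore write $N_j=A_jM_j'$. Here the $A_j$ are conditionally independent Bernoulli$(U_j^c)$ variables, and $M'$ is a copy of $M$ independent of $(B,Y,Z,U,A)$.

Revealing $Z_j$ exactly when $A_j=1$ produces $q_c$. So the required predictor is
$$\bar f(b,x)=\Phi\bigl(b,\ (M_j'\mathbf 1\{x_j\ne\bot\})_j,\ x_{S(x)}\bigr).$$
On the all-blank pattern it returns $f_0$. With probability $c^k$ we have $M'=\mathbf 1$, and then it equals $F_{p^{(\mathbf 1)}}(b,x)$ by refusal independence. ∎

**Lemma 2.** *If $p^{(\mathbf 1)}=p$ and $r\ge k$, then $W_r(p)\le\Gamma(q_c)+2k(k/r)^c$.*

*Proof.* Let $F$ be refusal independent on forms in $\{1,\dots,r\}$. Let $W\le1$ be its infimal gain over populations containing $p$.

Define $\bar F$ on all forms as follows. If the user answers at most $r$ features, rename those features by a uniformly random injection into $\{1,\dots,r\}$ and apply $F$ to their marginal. Otherwise return $f_0$. This rule is neutral and refusal independent.

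A restriction of a uniform injection is uniform. Hence, on a population with at most $r$ features, $G_{\bar F}$ is the average of $G_F$ over all renamings. It follows that $G_{\bar F}(p^{(M)})\ge W$ when $\sum_jM_j\le r$. In every case the gain is at least $-1$.

By (5), $\delta=\Pr(\sum_jM_j>r)\le k(k/r)^c$. Now (6) gives $(1-\delta)W-\delta\le\Gamma(q_c)$, so $W\le\Gamma(q_c)+2\delta$. ∎

**Lemma 3.** *If $q$ is a strict filling of $p$, there are $c\in(0,1)$ and a response model with $p^{(\mathbf 1)}=p$ and $q_c=q$.*

*Proof.* Let $\lambda$ be a joint law witnessing strictness. Each pair $(X_j,X_j')$ has a state of the form $(\bot,\bot)$, $(\bot,z)$ or $(z,z)$.

Define a Markov kernel $K_c$ that preserves $(B,Y)$ and acts independently on these pairs. It fixes $(\bot,\bot)$ and $(z,z)$. It sends $(\bot,z)$ to
$$(z,z),\quad(\bot,z),\quad(\bot,\bot)\qquad\text{with probabilities}\qquad c,\quad c^c-c,\quad1-c^c.$$
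As $c\downarrow0$, $K_c$ tends to the identity. Thus, for small $c$, it is invertible and $\lambda'=\lambda K_c^{-1}$ has positive entries. These entries sum to one because $K_c$ is stochastic.

Draw from $\lambda'$ and read off a response model:

- state $(\bot,\bot)$ means $U_j=0$, with $Z_j$ arbitrary;
- state $(\bot,z)$ means $U_j=c$ and $Z_j=z$;
- state $(z,z)$ means $U_j=1$ and $Z_j=z$.

After applying $K_c$, the first coordinate reveals $Z_j$ with probability $U_j$, and the second with probability $U_j^c$. Since $\lambda'K_c=\lambda$, the two marginals are $p$ and $q$. ∎

### A.2 Proof: Value and Exponent (Theorems 1 and 2)

**Upper bound in Theorem 1.** Lemmas 2 and 3 give $\limsup_rW_r(p)\le\Gamma(q)$ for every strict filling $q$. Since $p$ has full support, replacing each blank independently by a uniform element of $\mathcal Z_j\cup\{\bot\}$ gives a strict filling. Mixing with it shows that strict fillings are dense among all fillings. Continuity of $\Gamma$ finishes the bound.

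From now on, $k=1$.

**Upper bound in Theorem 2.** Let $w\in\mathcal C_c$. For each answered cell $(b,z,y)$, abbreviate its entries by $p$ and $w$. Create an atom with these values of $(B,Z,Y)$ and with
$$\text{mass }p\,(w/p)^{1/(1-c)},\qquad U=(p/w)^{1/(1-c)}.$$
By (2), these atoms use at most the available mass $p(b,y)$. Give the remainder $U=0$. On each atom, mass times $U$ is $p$, and mass times $U^c$ is $w$. Hence $p^{(\mathbf 1)}=p$ and $\Gamma(q_c)=\Gamma(w)$. Apply Lemma 2 and minimize over $w$.

**Lower bounds.** Let $0\le c<1$. For a randomized predictor $h(b,z)$, put $g_h(b,z,y)=\mathbb E\,g(h(b,z),b,y)$. These arrays form a compact convex subset of a finite-dimensional space, and so does $\mathcal C_c$. Moreover, $\Gamma(w)=\max_h\langle w,g_h\rangle$. The bilinear minimax theorem gives an $h$ with
$$\langle w,g_h\rangle\ge V_c\qquad\text{for all }w\in\mathcal C_c.$$

Call a feature a *copy* if its marginal with $(B,Y)$ is $p$. Suppose the user answers $N\ge1$ copies. With probability $(N/r)^c$, choose one of them uniformly and apply $h$ to its value. In all other cases return $f_0$. This rule is neutral and refusal independent. Its gain is zero on populations without copies.

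Suppose there are $m\ge1$ copies, with arbitrary dependence. Put $U=N/m$, and let $Z$ be the value of a uniformly chosen answered copy. For the event $E=\{N>0,B=b,Z=z,Y=y\}$, averaging over the copies gives
$$\mathbb E[U\mathbf 1_E]=p(b,z,y).$$
Set $w(b,z,y)=\mathbb E[U^c\mathbf 1_E]$. Then $w\ge p$, and Hölder's inequality gives $w\le p^c\Pr(E)^{1-c}$. Equivalently, $p\,(w/p)^{1/(1-c)}\le\Pr(E)$. Summing over $z$ proves (2).

The gain is therefore
$$(m/r)^c\langle w,g_h\rangle\ge r^{-c}V_c\ge0.$$
This proves the lower bound and non-degradation. For $c=0$ the rule does not depend on $r$, which completes Theorem 1.

**The exponent.** The sets $\mathcal C_c$ decrease with $c$, so $V_c$ is nondecreasing. By (2), they shrink to $\{p\}$ as $c\uparrow1$. Thus $V_c\to\Gamma(p)>0$, and $c^*<1$. For $c^*<c<1$ we have $W_r\ge V_cr^{-c}$ with $V_c>0$. For $0<c<c^*$ we have $W_r\le2r^{-c}$. If $c^*=0$, use $W_r\le1$ instead. Letting $c\to c^*$ proves the claim. ∎

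### A.3 Proof: Forced Disregard (Theorem 3 and Corollary 1)

Take the response model from Lemma 3 and put $\kappa=c^k$. By (6),
$$\kappa G_F(p)+(1-\kappa)\,\mathbb E[G_F(p^{(M)})\mid M\ne\mathbf 1]\le0.$$
If $G_F(p)=\gamma>0$, some $p^{(m)}$ containing $p$ therefore has gain at most $-\kappa\gamma$. This proves part 1.

For part 2, every $G_F(p^{(m)})$ is nonnegative, so $\bar f$ has nonnegative gain under $q_c$. Every pattern $(b,x)$ with $S(x)\ne\emptyset$ has positive probability under $q_c$. Since $\Gamma(q_c)=0$ and the loss is strict, $f_0(b)$ is the unique optimal prediction at each such pattern. Hence $\bar f(b,x)=f_0(b)$ almost surely. As $\bar f$ gives positive weight to $F_p$, the same holds for $F_p$. ∎

**Proof of Corollary 1.** Put $w(b,z,y)=p(b,y)\,p(z\mid b,1)$. Then $w\ge p$ by (3), and $\Gamma(w)=0$. By full support, (2) is strict at $c=0$. So $w\in\mathcal C_c$ for some $c>0$.

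Use the response model built from $w$ in Appendix A.2. Since $w(b,z,1)=p(b,z,1)$, users with $Y=1$ have $U\in\{0,1\}$. In every $p^{(m)}$, they answer either everything or nothing.

Define a neutral, refusal independent rule by $F^\circ_{p'}(b,x)=F_{p'_S}(b,x_S)$, where $S=S(x)$. On $p^{(m)}$, it agrees with $F$ for users with $Y=1$. For users with $Y=0$, its expected loss is at most that of $F$, because $F$ is penalty-free and $\ell(\cdot,0)$ is increasing. Thus
$$G_{F^\circ}(p^{(m)})\ge G_F(p^{(m)})\ge0.$$
The argument for part 2 now gives $F^\circ_p=f_0$. With one feature, $F^\circ_p=F_p$. ∎

### A.4 Proof: Optimality of Pessimistic PUC (Theorem 5)

The rule uses only $p_{S(x)}$, ignores feature names, and returns $f_0$ when $S(x)=\emptyset$. It is therefore neutral and refusal independent.

**The loss bound.** Draw a uniformly random order on the subsets of $Q$. At threshold $\tau$, let each user select the first minimizer $T$ of $e_{b,\tau}$ among subsets of $S(x)$. The decision $D_\tau=\mathbf 1\{\pi_T(b,x_T)>\tau\}$ then has mean $\varphi(\tau)$.

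Let $T^*$ be the first minimizer among all subsets of $Q$. Every user with base value $b$ who answers all of $T^*$ selects it. Every other user incurs at most $\ell_\tau(1-Y,Y)$. Hence
$$\mathbb E\,\ell_\tau(D_\tau,Y)\le\sum_b\min_{T\subseteq Q}e_{b,\tau}(T). \tag{7}$$

For a fixed user, step 3 ensures $\int(\mathbf 1\{f>\tau\}-\varphi)\omega=0$. By (1), for either label $y$,
$$\begin{aligned}
\ell(f,y)-\int\mathbb E\,\ell_\tau(D_\tau,y)\,\omega\,d\tau
&=\int(\mathbf 1\{f>\tau\}-\varphi)(\tau-y)\,\omega\,d\tau\\
&=\int(\mathbf 1\{f>\tau\}-\varphi)(\tau-f)\,\omega\,d\tau\le0.
\end{aligned} \tag{8}$$
The last integrand is nonpositive everywhere. Together, (7) and (8) prove (4). Taking $T=\emptyset$ in (4) proves non-degradation.

**Comparison with $V(p_j)$.** Fix $j$ and $b$. Write $a_y(z)=p_j(b,z,y)$, $\mu=f_0(b)$ and $v(\tau)=e_{b,\tau}(\emptyset)-e_{b,\tau}(\{j\})$. By (4), it suffices to construct a filling whose contribution to $\Gamma$ at $b$ is at most $\int v_+\omega$.

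If $b$ has probability zero or $\mu\in\{0,1\}$, the contribution is zero. Otherwise, with sums over $z\ne\bot$,
$$v(\tau)=\begin{cases}
\sum_z\bigl((1-\tau)a_1(z)-\tau a_0(z)\bigr)_+-\tau a_0(\bot),&\tau\ge\mu,\\[2pt]
\sum_z\bigl(\tau a_0(z)-(1-\tau)a_1(z)\bigr)_+-(1-\tau)a_1(\bot),&\tau\le\mu.
\end{cases}$$
On $[\mu,1]$, the function $v(\tau)/\tau$ is continuous and nonincreasing, and $v(1)\le0$. Let $\beta$ be the least $\tau\ge\mu$ with $v(\tau)\le0$.

Following Huber's construction, move mass
$$\left(\frac{1-\beta}{\beta}a_1(z)-a_0(z)\right)_+$$
from blank users with label $0$ to each value $z$. The total is $v(\beta)/\beta+a_0(\bot)\le a_0(\bot)$, with equality if $\beta>\mu$. This lowers every posterior above $\beta$ to $\beta$.

Symmetrically, let $\alpha$ be the greatest $\tau\le\mu$ with $v(\tau)\le0$. Use blank users with label $1$ to raise every posterior below $\alpha$ to $\alpha$. The two operations affect disjoint values of $z$. Call the resulting filling $q$.

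The posterior is optimal at all thresholds simultaneously. So the contribution of $b$ to $\Gamma(q)$ is the $\omega$-integral of the optimal gains at the individual thresholds.

- For $\tau\ge\beta$, no posterior exceeds $\tau$. The gain is $0=v(\tau)_+$.
- For $\mu<\tau<\beta$, the values with posterior above $\tau$ are the same as before filling. They have absorbed all blank users with label $0$ and none with label $1$. The gain is $v(\tau)>0$.

Thresholds below $\mu$ are symmetric. The contribution is thus $\int v_+\omega$, as required.

**Clipping.** Under full support, $v<0$ outside $[\alpha,\beta]$. Indeed, for $\tau\ge\mu$, the function $v(\tau)/\tau$ decreases strictly until it reaches $-a_0(\bot)<0$, and the other side is symmetric. With one feature, a sharer therefore uses that feature at thresholds in $(\alpha,\beta)$ and the base model outside $[\alpha,\beta]$. Step 3 returns the clipped posterior. ∎

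### A.5 Proof: The Peer Check and the Threshold (Theorems 4 and 6)

**Admissibility.** The peer check uses only $p_{S(x)}$ and ignores feature names. It can increase the loss over Pessimistic PUC only if $h_T$ is correct on every peer and wrong on the user. The increase is then at most $1$.

Realize the user as $u_0$ and the peers as restrictions of $u_1,u_2,\dots$, all independent full records from $p$. For fixed $n$, the set $T$ of features answered by all of $u_0,\dots,u_n$ is a symmetric function of these records. Consider the $n+1$ events that $h_T$ errs on $u_i$ and on no other of these records. They are disjoint and equally likely. Each has probability at most $1/(n+1)$.

Let $\nu^*=\max_jV(p_j)$. Only levels $t$ with $2^{-t}\le\nu^*$ are ever used. A union bound shows that the expected increase is at most
$$\sum_{t:\,2^{-t}\le\nu^*}\frac1{n_t+1}\le\theta\sum_{t:\,2^{-t}\le\nu^*}2^{-t-1}\le\theta\nu^*.$$
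By Theorem 5, the gain is at least $(1-\theta)\nu^*\ge0$.

**Below the threshold.** For each feature, choose numbers $s(b,z)>\max_yp(z\mid b,y)$ with $\sum_zs(b,z)<1$. Independently across features, turn a blank into $z$ with probability
$$\frac{s(b,z)-p(z\mid b,y)}{p(\bot\mid b,y)}.$$
These probabilities are positive and sum to less than one, so the filling is strict. The filled features are independent given $(B,Y)$, and their laws do not depend on $Y$. Thus $\Gamma(q)=0$, and Theorem 3 proves part 1 of Theorem 4. The features need not have the same law.

**Above the threshold.** We first show $V(p)>0$. If a filling had $\Gamma(q)=0$, strictness of the loss would make $q(z\mid b,y)$ independent of $y$. It would then dominate $\max_yp(z\mid b,y)$, forcing $\iota(b)\le1$. Hence $V(p)>0$. Every user of $p^{\otimes k}$ who answers something therefore runs the peer check with the same number $n$ of peers, independent of $k$.

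Let $\tilde p(z\mid b,y)$ be the answer law conditional on answering. If it were the same for both labels, $\iota(b)$ would be the larger of the two response probabilities, and so at most one. By Cauchy–Schwarz,
$$\sigma=\max_b\sum_z\sqrt{\tilde p(z\mid b,0)\,\tilde p(z\mid b,1)}<1.$$

Condition on the base features and labels of $u_0,\dots,u_n$. Each feature belongs to $T$ independently with probability at least $\rho^{n+1}$, where $\rho>0$ is the smallest response probability. Conditional also on $T$, each record's answers on $T$ are independent with law $\tilde p(\cdot\mid b,y)$.

The classifier $h_T$ is the maximum likelihood test between these two product laws, say $P_0$ and $P_1$. Its error under either label is at most
$$\sum\min(P_0,P_1)\le\sum\sqrt{P_0P_1}\le\sigma^{|T|}.$$
If $T\ne\emptyset$ and $h_T$ is correct on all $n+1$ records, the rule outputs the true label and has zero loss. Its expected loss is consequently at most
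$$(n+1)\,\mathbb E\,\sigma^{|T|}\le(n+1)\bigl(1-(1-\sigma)\rho^{n+1}\bigr)^k\longrightarrow0.$$
The case $T=\emptyset$ is covered because $(n+1)\sigma^0\ge1$. ∎

### A.6 Proof: Finite Samples (Theorem 7)

Fix $\tau$ and the tie-breaking order. A *policy* chooses, for each $b$, a set $T$ with $|T|\le1$ and a binary decision for each answer on $T$. The number $H$ of policies satisfies
$$\log H\le|\mathcal B|\,(\log(r+1)+A\log2).$$

Score a policy by $\ell_\tau$, counting users who skip its chosen feature as misclassified. This score lies in $[0,1]$. Let $L$ and $\hat L$ be its true and empirical means.

The first minimizing sets $T^*$, with their empirical posterior decisions, form a policy $\hat h$ minimizing $\hat L$. The pointwise argument for (7) bounds the rule's true threshold loss by $L(\hat h)$. Hoeffding's maximal inequality gives
$$\mathbb E\,L(\hat h)\le\min_hL(h)+\mathbb E\max_h\bigl(L(h)-\hat L(h)\bigr)\le\sum_b\min_{|T|\le1}e_{b,\tau}(T)+\sqrt{\frac{\log H}{2n}}.$$
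Average over the order, integrate against $\omega$, and apply (8). The comparison with $V(p_j)$ in Appendix A.4 used only sets of size at most one, so the stated bound follows. ∎
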